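# Ergodic convergence of the double backward method with random indices: the critical exponent 5/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double backward method for finding a zero of $A+B$, where $A$, $B$ and $A+B$ are maximal monotone in a Hilbert space and a zero exists. The two resolvents have the indices $(1\pm\vartheta\varepsilon_n)n^{-\alpha}$, where $0<\vartheta\le1$, $1/2<\alpha\le1$, and the $\varepsilon_n$ are independent fair signs. For each fixed problem, the averages of the iterates almost surely converge weakly to a solution. We ask when one realization of the signs serves for all problems at once. If $\alpha>5/8$, almost every realization does. If $\alpha<5/8$, then for almost every realization there is an infinite-dimensional problem on which the averages tend to infinity from every starting point. The case $\alpha=5/8$ is left open.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 62L20, 65K05.

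*Key words and phrases.* Maximal monotone operator, double backward method, ergodic convergence, random indices.

## 1. Introduction

Let $A$ and $B$ be maximal monotone operators in a real Hilbert space $H$, and consider the inclusion
$$0\in(A+B)x.\tag{1.1}$$
We call this problem *admissible* if $A+B$ is maximal monotone and the solution set $S$ is nonempty. Splitting methods solve it through the resolvents of $A$ and $B$ taken one at a time.

The Peaceman–Rachford and Douglas–Rachford methods, studied for nonlinear operators by Lions and Mercier [7], combine reflected resolvents with a fixed index. The double backward method of Passty [8] composes the resolvents themselves:
$$y^n=J_A^{\lambda_n}x^{n-1},\qquad x^n=J_B^{\mu_n}y^n,\qquad n\ge1.\tag{1.2}$$
Its iterates need not converge, and one considers the averages
$$z^n=\frac{\sum_{k=1}^n\lambda_kx^k}{\sum_{k=1}^n\lambda_k}.\tag{1.3}$$
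Passty proved that $\{z^n\}$ converges weakly to a solution when $\lambda_n=\mu_n$ and $\{\lambda_n\}\in\ell^2\setminus\ell^1$. Altwaijry, Chebbi and Xu [1] allowed distinct indices with $\{\lambda_n-\mu_n\}\in\ell^1$. In both theorems the indices are chosen once and then work for every admissible problem.

Summability makes no use of cancellation among the differences $\lambda_n-\mu_n$. To measure what cancellation gives, we take
$$\lambda_n=(1+\vartheta\varepsilon_n)n^{-\alpha},\qquad\mu_n=(1-\vartheta\varepsilon_n)n^{-\alpha},\qquad 0<\vartheta\le1,\quad\tfrac12<\alpha\le1,\tag{1.4}$$
where the $\varepsilon_n$ are independent and equal to $\pm1$ with probability $1/2$. These differences are never summable. For $\vartheta=1$, with the convention $J^0=I$, we obtain the stochastic proximal point method, which applies one randomly chosen resolvent at each iteration.

Almost sure convergence of that method was proved, under various hypotheses, by Bertsekas [2] and Pischke [9] for convex functions and by Bianchi [3] for monotone operators. The same martingale argument handles (1.4) for every $\alpha>1/2$ (Proposition 3.3). These results fix the problem before the signs are drawn, and the exceptional null set depends on the problem. They do not say whether any sequence of signs works for all problems, as the indices of [1, 8] do.

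We show that the answer changes at $\alpha=5/8$, whatever the value of $\vartheta$.

- If $5/8<\alpha\le1$, almost every sequence of signs gives weak ergodic convergence for all admissible problems and all starting points (Theorem 3.5).
- If $1/2<\alpha<5/8$, almost every sequence of signs fails on some admissible problem in a separable, infinite-dimensional space (Theorem 4.2).

Thus the Robbins–Monro range $1/2<\alpha\le1$ splits in two when the null set is required to be independent of the problem. We do not decide the case $\alpha=5/8$, nor the threshold for finite-dimensional problems.

Removing the dependence of a null set on a parameter is the theme of the Wiener–Wintner theorem [12] and of the Salem–Zygmund estimate [11]. There the parameter is a rotation, while here it is a pair of nonlinear operators. Our convergence proof adds monotonicity inequalities between distant iterates, as in the multiplier method of Zames and Falb [13], and averages over translations, as in van der Corput's inequality. Our counterexample first builds a trajectory and then extends it to monotone operators, as is done in performance estimation [10].

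## 2. Preliminaries

Operators are identified with their graphs. An operator $A$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. It is *maximal* monotone if it has no proper monotone extension. In that case the resolvent $J_A^\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, is nonexpansive and defined on all of $H$.

**Lemma 2.1** ([8]; [1, Lemma 3.2]). *Let $\{x^n\}$ be bounded, $\lambda_n\ge0$ and $\sum\lambda_n=\infty$. Suppose that $\lim\|x^n-u\|$ exists for every $u$ in a set $S$ containing all weak cluster points of the averages (1.3). Then $\{z^n\}$ converges weakly to a point of $S$.*

**Lemma 2.2** ([5, Chapter II]).

(i) *A monotone operator with range in a bounded closed convex set $D$ has a maximal monotone extension with range in $D$ and domain $H$.*

(ii) *Let $M$ be maximal monotone and let $\Phi$ be proper, convex and lower semicontinuous. If $\Phi(J_M^\lambda x)\le\Phi(x)$ for all $x$ and all $\lambda>0$, then $M+\partial\Phi$ is maximal monotone.*

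(iii) *The sum of two maximal monotone operators, one of which has domain $H$, is maximal monotone.*

From now on $\alpha$ and $\vartheta$ are fixed, $N$ runs through the powers of two, and $C$ denotes constants depending only on fixed parameters. We write $X\prec Y$ if, for almost every sequence of signs and every $\eta>0$, we have $X\le N^\eta Y$ for all $N\ge N_0$. Here $N_0$ may depend on the signs, on $\eta$ and on the fixed parameters, but on nothing else.

**Lemma 2.3.** *Let $Q$ be a polynomial of degree at most $4$ in the signs, with coefficients in a Hilbert space. Then $(\mathbb E\|Q\|^q)^{1/q}\le q^2(\mathbb E\|Q\|^2)^{1/2}$ for $q\ge2$. Consequently $\|Q\|\prec(\mathbb E\|Q\|^2)^{1/2}$, uniformly over any deterministic family of at most $N^C$ such polynomials.*

*Proof.* The scalar inequality is Bonami's [4], and Minkowski's inequality gives the vector case. The last assertion follows from Markov's inequality with $q$ large and the Borel–Cantelli lemma. □

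If $Q$ depends on real parameters in a range of size $N^C$, with Lipschitz constant at most $N^C$, we apply the lemma on a sufficiently fine grid.

It is convenient to lay the iterations $N<k\le2N$ side by side on an interval $[0,T]$. Put $\Lambda=N^\alpha/2$. Iteration $k$ occupies a *cell* of length $\tau_k=(N/k)^\alpha\in[1/2,1]$, so $N/2\le T\le N$. The cell consists of an *$A$-step* of length $\Lambda\lambda_k$ followed by a *$B$-step* of length $\Lambda\mu_k$. Steps are intervals of the form $(t,t']$. Empty steps are discarded, and the others have length at least $1/C$.

Let $\sigma=1$ on $A$-steps, $\sigma=-1$ on $B$-steps, and $\sigma=0$ outside $(0,T]$. Let $I_k$ be the central interval of length $\vartheta\tau_k$ in cell $k$. Then, almost everywhere,
$$\sigma=\chi+\zeta,\qquad\chi=\sum_k\varepsilon_k1_{I_k},$$
where $\zeta$ is deterministic. Its primitive $\bar\zeta$ vanishes at the endpoints of the cells and satisfies $|\bar\zeta|\le1/2$.

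Uniformly over intervals $J$ and real $\omega$,
$$\Big|\int_J\chi\Big|\prec1+|J|^{1/2},\qquad\Big|\int_J\chi(t)e^{i\omega t}dt\Big|\prec N^{1/2}.\tag{2.1}$$
This follows from Lemma 2.3, except when $|\omega|>N$ in the second bound; there the integral is at most $2$.

## 3. The Double Backward Method with Random Indices

The result of [1], which contains Passty's theorem, is the following.

**Theorem 3.1.** *Let (1.1) be admissible. If the indices are positive, belong to $\ell^2\setminus\ell^1$, and satisfy $\{\lambda_n-\mu_n\}\in\ell^1$, then $\{z^n\}$ converges weakly to a point of $S$.*

For the indices (1.4), set
$$s_k^2=\|y^k-x^{k-1}\|^2+\|x^k-y^k\|^2,\qquad d_k(w)=\lambda_k(y^k-w)-\mu_k(x^k-w).$$
Let $a\in Aw$ and $b\in Bw$. Monotonicity gives
$$\langle x^{k-1}-y^k-\lambda_ka,\,y^k-w\rangle\ge0,\qquad\langle y^k-x^k-\mu_kb,\,x^k-w\rangle\ge0.$$
Adding these, we get
$$\|x^k-w\|^2+s_k^2\le\|x^{k-1}-w\|^2-2\lambda_k\langle a+b,y^k-w\rangle+2\langle b,d_k(w)\rangle.\tag{3.1}$$
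For $u\in S$ we may take $b\in Bu$ with $-b\in Au$, and then
$$\|x^k-u\|^2+s_k^2\le\|x^{k-1}-u\|^2+2\langle b,d_k(u)\rangle.\tag{3.2}$$

The main theorem rests on two lemmas. The first reduces convergence to that of a single series.

**Lemma 3.2.** *Let (1.1) be admissible. Suppose that $\{x^n\}$ is bounded, $\sum s_k^2<\infty$, and $\sum d_k(w)$ converges for every $w\in H$. Then $\{z^n\}$ converges weakly to a point of $S$.*

*Proof.* Comparing two values of $w$ shows that $\sum(\lambda_k-\mu_k)$ converges, so $\sum\lambda_k=\infty$. By (3.2), the sequence $\|x^n-u\|^2-2\langle b,\sum_{k\le n}d_k(u)\rangle$ is nonincreasing. Hence $\lim\|x^n-u\|$ exists for each $u\in S$.

By (3.1), the partial sums of $\lambda_k\langle a+b,y^k-w\rangle$ are bounded above. Since $\sum\lambda_k\|x^k-y^k\|<\infty$, it follows that $\limsup\langle a+b,z^n-w\rangle\le0$. The maximality of $A+B$ places every weak cluster point of $\{z^n\}$ in $S$, and Lemma 2.1 applies. □

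For comparison, we record what the usual martingale argument gives.

**Proposition 3.3.** *Let $1/2<\alpha\le1$, and fix an admissible problem and a starting point. Then almost surely $\{z^n\}$ converges weakly to a point of $S$.*

*Proof.* We have $\|d_k(w)-2\vartheta\varepsilon_kk^{-\alpha}(x^{k-1}-w)\|\le3k^{-\alpha}s_k$. Thus (3.2) gives
$$\mathbb E\big[\|x^k-u\|^2+\tfrac12s_k^2\mid\varepsilon_1,\dots,\varepsilon_{k-1}\big]\le\|x^{k-1}-u\|^2+18\|b\|^2k^{-2\alpha}.$$
By supermartingale convergence, almost surely $\{x^n\}$ is bounded and $\sum s_k^2<\infty$. The martingales $\sum\varepsilon_kk^{-\alpha}x^{k-1}$ and $\sum\varepsilon_kk^{-\alpha}$ are bounded in $L^2$, so they converge almost surely. Now apply Lemma 3.2. □

If the operators may depend on the signs, then $x^{k-1}$ may be correlated with $\varepsilon_k$, and this proof breaks down. The second lemma limits that correlation. Write
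$$R_n(u)^2=\max_{0\le k\le n}\|x^k-u\|^2+\sum_{k\le n}s_k^2.$$

**Lemma 3.4.** *Uniformly over all Hilbert spaces, maximal monotone operators $A,B$, and points $x^0,u$,*
$$\max_{N<n\le2N}\Big\|\sum_{N<k\le n}d_k(u)\Big\|\prec N^{5/8-\alpha}R_{2N}(u).\tag{3.3}$$

*Proof.* Lemma 2.3 will be applied only to polynomials that do not involve the operators. This gives the asserted uniformity.

*Step 1: monotonicity.* By scaling, assume $R_{2N}(u)=1$. On each step of $[0,T]$, let $x(t)+u$ be the output of the resolvent. Let $g(t)$ be the input minus the output, divided by the length of the step. Let $\bar x$ be the piecewise linear interpolant, so that $\bar x'=-g$. Then
$$\|x\|,\|\bar x\|\le2,\quad\|x-\bar x\|\le\|g\|,\quad\int\|g\|^2\le C,\quad\int\|g\|\le CN^{1/2}.\tag{3.4}$$
Let $\Gamma$ be the maximum of $\|\int_0^t\sigma x\|$ over the endpoints $t$ of cells. The left side of (3.3) equals $\Gamma/\Lambda$, so we must prove $\Gamma\prec N^{5/8}$.

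Since $A$ and $B$ are monotone,
$$P(s,t):=(1+\sigma(s)\sigma(t))\,\langle g(s)-g(t),x(s)-x(t)\rangle\ge0$$
on $(0,T]^2$. For every bounded real function $p$ supported in $[0,T]$, expansion gives
$$\frac12\iint p(s)p(t)P(s,t)=\sum_{\psi=p,\ \sigma p}\Big(\int\psi\int\psi\langle g,x\rangle-\Big\langle\int\psi g,\int\psi x\Big\rangle\Big).\tag{3.5}$$
Take $p=1_{[0,T]}$. Telescoping gives $\int\langle g,x\rangle\le1/2$ and $\|\int g\|\le2$. Together with (2.1) and (3.4), this yields
$$\iint P\prec N+N^{1/2}\Gamma.\tag{3.6}$$

*Step 2: reduction to one scale.* Fix a cell endpoint $t_*$. Replacing $x$ by $\bar x$ in $\int_0^{t_*}\sigma x$ costs at most $CN^{1/2}$. So does replacing $\sigma$ by $\chi$, after an integration by parts.

Put $t_0=4N^{3/4}$. Integration by parts on intervals of length $N^{1/2}$ shows that the part of the integral lying in $[0,t_0]$ is
$$\prec N^{1/4}\Big(t_0N^{-1/2}+\int_0^{t_0}\|g\|\Big)\prec N^{5/8}.$$
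It remains to estimate $\int f\bar x$, where $f=\chi1_{[t_0,t_*]}$. Set
$$f_\ell(t)=\frac1\ell\int_1^{1+\ell}f(t+s)\,ds.$$
Let $\ell$ double from $\ell_0=N^{1/4}$ up to the first value $\ell_1\ge N^{3/4}$. By (2.1), $|f_{\ell_1}|\prec N^{-3/8}$, and the compactly supported primitive of $f-f_{\ell_0}$ is $\prec N^{1/8}$ in absolute value. By (3.4), both functions contribute $\prec N^{5/8}$.

It is therefore enough to prove, for $\ell_0\le\ell<\ell_1$ and $p=f_\ell-f_{2\ell}$, that
$$\Big\|\int p\bar x\Big\|^2\prec N^{5/4}+N^{5/8}\Gamma.\tag{3.7}$$
Indeed, summing over the $O(\log N)$ scales then gives $\Gamma\prec N^{5/8}+(N^{5/8}\Gamma)^{1/2}$, and hence $\Gamma\prec N^{5/8}$.

Fix $\ell$. Write $p_\tau(t)=p(t+\tau)$ and $W=N^{1/4}\min\{\ell,N^{1/2}\}$. Then $\ell\le W\le N^{3/4}$ and $W/\ell\le N^{1/4}$. Moreover, $p_\tau$ is supported in $[0,T]$ for $0\le\tau\le W$.

Since $p=\frac12(f_\ell-f_\ell(\cdot+\ell))$, we have $\int p=0$. By (2.1), $p$ and its Fourier transform satisfy
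$$|p|\prec\ell^{-1/2},\qquad|\hat p(\omega)|\prec N^{1/2}\min\{\ell|\omega|,(\ell|\omega|)^{-1}\}.\tag{3.8}$$
We shall use Plancherel's theorem in the form
$$\int\Big\|\int\psi(t+\tau)h(t)\,dt\Big\|^2d\tau\le\|\hat\psi\|_\infty^2\int\|h\|^2.\tag{3.9}$$

*Step 3: two estimates for $p$.* For $0\le w\le W$, put $\mathcal K_w(s,t)=\int_0^wp_\tau(s)p_\tau(t)\,d\tau$. We claim that
$$|\mathcal K_w(s,t)|\prec W/\ell\quad\text{always},\qquad|\mathcal K_w(s,t)|\prec N^{1/8}\quad\text{if }|s-t|>3\ell.\tag{3.10}$$
The first bound follows from (3.8). For the second, the coefficient of each sign in $p$ is at most $1/\ell$ in absolute value and is supported in an interval of length $2\ell+1$. Hence $\mathcal K_w(s,t)$ is a quadratic form in the signs with zero diagonal. It has $O(W\ell)$ nonzero coefficients, each of size $O(1/\ell)$. Its second moment is $O(W/\ell)$, and Lemma 2.3 applies.

Next we claim that, for $h=x$ and for the scalar function $h=1$,
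$$\int_0^W\Big\|\int\sigma p_\tau h\Big\|^2d\tau\prec N^{3/2}.\tag{3.11}$$
Let $\bar h=\bar x$ or $1$, respectively. The part coming from $\zeta$ is
$$\int\zeta p_\tau h=\int p_\tau\big(\zeta(h-\bar h)-\bar\zeta\bar h'\big)-\int p_\tau'\,\bar\zeta\bar h.$$
By (3.8) and (3.9), it contributes $\prec N+N^2\ell^{-2}\prec N^{3/2}$.

The part coming from $\chi$ is $\sum_kD_k(\tau)h_k$, where $h_k$ is the constant value of $h$ inside $I_k$ and
$$D_k(\tau)=\varepsilon_k\int_{I_k}p(t+\tau)\,dt.$$
Regard $D_k$ as an element of $L^2(0,W)$. The last integral involves only signs with index greater than $k$. Thus the $D_k$ are martingale differences in decreasing order of $k$, and $\mathbb E\|D_k\|^2\le CW/\ell\le CN^{1/4}$.

Divide the indices into consecutive groups $G$ of size $\lceil N^{1/2}\rceil$, padding the last group with zero terms. Fix $j$, and let $U_{G,j}$ be the sum of the first $j$ vectors $D_k$ of $G$. Summing over the indices so selected, we have
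$$\sum_GU_{G,j}\otimes U_{G,j}=\sum_kD_k\otimes D_k+\mathcal M+\mathcal M^*,\qquad\mathcal M=\sum_kD_k\otimes E_k,$$
where $E_k$ is the sum of the selected $D_i$ with $i>k$ in the group of $k$.

By the Cauchy–Schwarz inequality and (3.9), the operator $\sum D_k\otimes D_k$ has norm at most $\|\hat p\|_\infty^2\prec N$. The terms of $\mathcal M$ are again martingale differences, and $\mathbb E\|E_k\|^2\le CN^{3/4}$. The fourth-moment bound in Lemma 2.3 gives, for the Hilbert–Schmidt norm,
$$\mathbb E\|\mathcal M\|_{\rm HS}^2=\sum_k\mathbb E\,\|D_k\|^2\|E_k\|^2\le CN^2.$$
Since $\mathcal M$ has degree at most four, $\|\mathcal M\|_{\rm HS}\prec N$. Consequently, for all $j$ and all vectors $v_G$ in any Hilbert space,
$$\int_0^W\Big\|\sum_GU_{G,j}(\tau)v_G\Big\|^2d\tau\prec N\sum_G\|v_G\|^2.$$

Now sum by parts within each group. We have $\|h_k\|\le2$ and $\sum\|h_{k+1}-h_k\|^2\le C$. The boundary terms have norm $\prec N^{1/2}N^{1/4}$ in $L^2(d\tau)$. By the Cauchy–Schwarz inequality over the $\lceil N^{1/2}\rceil$ values of $j$, so do the difference terms. This proves (3.11).

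*Step 4: translation.* Put $V(\tau)=\int p_\tau\bar x$, so that $V'(\tau)=\int p_\tau g$. Apply (3.9) directly, and also after an integration by parts. By (3.8),
$$\int_0^W\|V\|^2\prec N\min\{N,\ell^2\}.$$
Hence some $w\in[0,W]$ satisfies $\|V(w)\|^2\prec N^{5/4}$. We have
$$\|V(0)\|^2=\|V(w)\|^2-2\int_0^w\Big\langle\int p_\tau g,\int p_\tau\bar x\Big\rangle d\tau.$$
Replacing $\bar x$ by $x$ in the last integral costs at most $CW\int p^2\prec N^{5/4}$.

Now use (3.5) with $p_\tau$, recalling that $\int p_\tau=0$. By (3.9), the functions $\int\sigma p_\tau g$ and $\int\sigma p_\tau\langle g,x\rangle$ have norm $\prec N^{1/2}$ in $L^2(d\tau)$. By (3.11), the two terms with $\psi=\sigma p_\tau$ therefore contribute $\prec N^{5/4}$. Thus
$$\|V(0)\|^2\prec N^{5/4}+\iint|\mathcal K_w|\,P.$$

If $|s-t|\le3\ell$, then $\|x(s)-x(t)\|\le\min\{4,\int_{s-4\ell}^{s+4\ell}\|g\|\}$. By (3.4), the integral of $P$ over this strip is at most $C\ell\min\{N^{1/2},\ell\}$. By (3.10), the strip contributes $\prec WN^{1/2}\le N^{5/4}$.

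Outside the strip we use $P\ge0$, (3.10) and (3.6). The contribution is $\prec N^{9/8}+N^{5/8}\Gamma$. This proves (3.7). □

We can now prove the convergence theorem.

**Theorem 3.5.** *Let $0<\vartheta\le1$ and $5/8<\alpha\le1$. For almost every sequence of signs, the indices (1.4) have the following property. For every admissible problem in every Hilbert space and every starting point, $\{x^n\}$ is bounded and $\{z^n\}$ converges weakly to a point of $S$.*

*Proof.* Fix $0<\eta<\alpha-5/8$ and a sequence of signs for which Lemma 3.4 holds. Then the left side of (3.3) is at most $C_0N^{5/8-\alpha+\eta}R_{2N}(u)$ for every $N$, with $C_0$ independent of the problem. The finitely many small values of $N$ are covered by the triangle inequality.

The factors $N^{5/8-\alpha+\eta}$ are summable over the powers of two. Hence there is a constant $C_1$ such that
$$\Big\|\sum_{k\le n}d_k(u)\Big\|\le C_1R_{2N}(u),\qquad n\le2N.$$
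For $u\in S$, summing (3.2) gives
$$R_{2N}(u)^2\le2\|x^0-u\|^2+4C_1\|b\|R_{2N}(u).$$
Thus $\{x^n\}$ is bounded and $\sum s_k^2<\infty$. It follows that $R_n(w)$ is bounded for every $w\in H$. A second application of Lemma 3.4 shows that $\sum d_k(w)$ converges, and Lemma 3.2 completes the proof. □

## 4. Divergence Below the Exponent 5/8

We first construct, on a single interval $[0,T]$, a trajectory that is correlated with the signs. One component is a windowed Fourier transform of the nearby signs, including future ones. A skew coupling, whose sign follows $\sigma$, then makes the monotonicity inequalities hold.

**Lemma 4.1.** *Fix $0<\delta<1/40$ and put $W=N^{3/4+\delta}$. For almost every sequence of signs and all large $N$, there exist a separable Hilbert space, bounded skew-adjoint operators $K,L$ on it, a point $X_*$, and curves $X_t,M_t$ with the following properties. For all endpoints $t,t'$ of steps in $[W,T-W]$:*

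(a) $KX_*=0$, $\ \|LX_*\|\le N^{-5/8+4\delta}$, $\ \|X_t-X_*\|\le1$ *and* $\|M_t\|\le N^{-3/4}$;

(b) $\langle M_{t'}-M_t,X_{t'}-X_t\rangle\ge0$;

(c) $\langle M_t,X_t-X_*\rangle\ge8N^{2\delta-1}$;

(d) *if $(t,t']$ is a step, then*
$$\big\|X_t-X_{t'}-(t'-t)\big(KX_{t'}+\sigma(t')LX_{t'}+M_{t'}\big)\big\|\le1/N.$$

*Proof.* Put
$$\ell=N^{1/2},\quad\gamma=1/W,\quad r=N^{-\delta},\quad c=rW^{-1/2},\quad\theta=r/\ell,\quad\kappa=c\theta=N^{-7/8-5\delta/2}.$$
We shall use the relations
$$\ell\le W\le\ell^2,\qquad\theta\le c,\qquad\gamma\ell^{3/2}=r,\qquad\gamma r\theta W^{1/2}=\kappa.$$

*Step 1: the construction.* Let $E$ be the complex space $L^2([-1/\ell,1/\ell],\frac\ell2d\omega)$, regarded as a real Hilbert space, and let $\mathbf1\in E$ be the constant function. Then $\langle e^{i\omega s},e^{i\omega s'}\rangle=\operatorname{sinc}((s-s')/\ell)$, where $\operatorname{sinc}u=(\sin u)/u$.

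Fix a smooth even function $\phi$, supported in $[-1,1]$, with $0\le\phi\le\phi(0)=1$. For a fixed linear combination $\psi$ of $\phi$ and its derivatives, define
$$F_t^\psi(s)=c\,\psi(\gamma(s-t))e^{i\omega(s-t)},\qquad a_t^\psi=\int F_t^\psi(s)\chi(s)\,ds.$$
Then $\partial_tF_t^\psi=-i\omega F_t^\psi-\gamma F_t^{\psi'}$. Define $b_t$, $\xi_t$ and $\rho_t$ by
$$\dot b=-(\gamma+i\omega)b+\theta\sigma\rho\mathbf1,\quad b_0=0,\qquad\xi=a^\phi+b,\qquad\rho=(1-\|\xi\|^2)^{1/2}.$$
Step 2 shows that the solution exists on $[0,T]$. Set
$$m=\gamma(a^{\phi'}+b),\qquad\beta=\langle m,\xi\rangle/\rho.$$
Differentiation gives
$$\dot\xi=-i\omega\xi-m+\theta\sigma\rho\mathbf1,\qquad\dot\rho=\beta-\theta\sigma\langle\xi,\mathbf1\rangle.\tag{4.1}$$

In $E\oplus\mathbb R$, let $X=(\xi,\rho)$, $M=(m,-\beta)$ and $X_*=(0,\rho_*)$, where $\rho_*=N^{-1/8+5\delta}$. Define
$$K(\xi,\rho)=(i\omega\xi,0),\qquad L(\xi,\rho)=\theta(-\rho\mathbf1,\langle\xi,\mathbf1\rangle).$$
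Then (4.1) reads $-\dot X=KX+\sigma LX+M$.

Finally, with $G_t(s)=\theta e^{(\gamma+i\omega)(s-t)}1_{s<t}$, we have $b_t=\int G_t\sigma\rho=b_t^0+b_t^1$, where
$$b_t^0=\int G_t\chi,\qquad b_t^1=\int G_t\big(\sigma(\rho-1)+\zeta\big).$$

*Step 2: size estimates.* Suppose that $|\int_J\nu|\le D$ whenever $|J|\le\ell$. Let $h$ be a real function, absolutely continuous on an interval and zero outside it, with $|h|+\ell|h'|\le D'e^{-\gamma|s-t|}$ on that interval. Then
$$\Big\|\int h(s)\nu(s)e^{i\omega s}ds\Big\|\le CDD'(W/\ell)^{1/2}.\tag{4.2}$$
To prove this we follow Gallagher [6]. Integration by parts bounds the mean of $h\nu$ over $[s,s+\ell]$ by $CDD'\ell^{-1}e^{-\gamma|s-t|}$. Taking this mean multiplies the Fourier transform by a factor of modulus at least $1/2$ on $[-1/\ell,1/\ell]$. Plancherel's theorem gives (4.2).

For $\nu=\chi$ or $\sigma$ we have $D\prec\ell^{1/2}$, and for $\nu=\zeta$ we may take $D=1$. In particular, $\|a^\psi\|+\ell\|\dot a^\psi\|\prec r$.

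As long as $\|\xi\|\le1/2$, equation (4.1) gives $\|\dot\xi\|+|\dot\rho|\le C/\ell$. Then (4.2) gives $\|b\|\prec\theta W^{1/2}\le r$, so that $\|\xi\|\prec r$. The solution therefore exists on all of $[0,T]$. Using (4.1), the definition of $\rho$, and (4.2) once more, we obtain
$$\begin{gathered}\|\xi\|+\ell\|\dot\xi\|\prec r,\qquad\|m\|+\ell\|\dot m\|\prec\gamma r,\qquad|\rho-1|+\ell|\dot\rho|\prec r^2,\\|\beta|+\ell|\dot\beta|\prec\gamma r^2,\qquad\|b\|\prec\theta W^{1/2},\qquad\|b^1\|\prec r^2\theta W^{1/2}.\end{gathered}\tag{4.3}$$

Property (a) follows, since $\|LX_*\|=\theta\rho_*$ and $\|X-X_*\|^2=1-2\rho\rho_*+\rho_*^2$. The error in (d) is at most
$$(\|K\|+\|L\|)\sup\|\dot X\|+\sup\|\dot M\|\prec r/\ell^2=r/N,$$
which proves (d).

*Step 3: the main term.* Let $t<t'$ be endpoints of cells or of intervals $I_k$, lying in $[W,T-W]$. This deterministic set contains all the step endpoints in that range. Put $d=t'-t$ and $\Delta=\min\{1,d/\ell\}$, so that $\ell\Delta\ge1/C$. Brackets denote increments: $[X]=X_{t'}-X_t$. With $U=\gamma a^{\phi+\phi'}$, we have
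$$\langle[m],[\xi]\rangle=Q+\langle[U],[b^1]\rangle+\gamma\|[b]\|^2,\tag{4.4}$$
where
$$Q=\gamma\langle[a^{\phi'}],[a^\phi]\rangle+\langle[U],[b^0]\rangle.$$
Each term of $Q$ is a quadratic form $\gamma\langle\int[F^\psi]\chi,\int\Psi\chi\rangle$ in the signs, with $\Psi=[F^\phi]$ or $\Psi=[G]$.

As a function of $s$, $[F^\psi]$ is bounded by $Cc\Delta$ and has Lipschitz constant at most $Cc\Delta/\ell$. Plancherel's theorem gives $\int\langle F_t^\psi(s),V\rangle^2ds\le Cc^2\ell\|V\|^2$ for $V\in E$. Using the formula for $\partial_tF_t^\psi$ when $d\le\ell$, we deduce
$$\int\langle[F^\psi](s),V\rangle^2ds\le Cc^2\ell\Delta^2\|V\|^2.\tag{4.5}$$
Both choices of $\Psi$ satisfy
$$\int\|\Psi\|^2\le Cr^2\Delta^2,\qquad\int\|\Psi\|\le CcW\Delta,\qquad\mathrm{TV}(\Psi)\le Cc\ell\Delta,\tag{4.6}$$
where TV is total variation. For $[F^\phi]$ this follows from the preceding bounds. The norm of $[G](s)$ is at most $C\theta\Delta e^{\gamma(s-t)}$ for $s<t$, and equals $\theta e^{\gamma(s-t')}$ for $t\le s<t'$. Apart from two jumps of size $\theta$, its derivative is $(\gamma+i\omega)[G]$. These facts and $\ell\Delta\ge1/C$ give (4.6) for $[G]$.

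The variance of a quadratic form in the signs is at most twice the sum of the squares of its coefficients. Hence (4.5), (4.6) and Lemma 2.3 give
$$|Q-\mathbb EQ|\prec\gamma c\ell^{1/2}r\Delta^2=r\kappa\Delta^2.$$

The mean of each term of $Q$ is $\gamma\sum_k\langle\int_{I_k}[F^\psi],\int_{I_k}\Psi\rangle$. We replace it by $\gamma\int\langle[F^\psi],\Psi\rangle q$, where $q=\vartheta^2\tau_k$ on cell $k$. The error is at most
$$C\gamma c\Delta\Big(\mathrm{TV}(\Psi)+\ell^{-1}\int\|\Psi\|\Big)\le C\gamma c^2\ell\Delta^2=o(\kappa\Delta^2).$$
Next we replace $q$ by one of its values on each component of $[t-W,t+W]\cup[t'-W,t'+W]$. This costs at most $C(W/N)c^2\Delta^2=o(\kappa\Delta^2)$. Call the resulting values on the two intervals $q_t$ and $q_{t'}$. They lie in $[\vartheta^2/2,\vartheta^2]$, and they are equal if the intervals meet.

The remaining integrands are exact derivatives in $s$:
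$$\int\big(\langle F_t^{\phi'},F_{t'}^\phi\rangle+\langle F_{t'}^{\phi'},F_t^\phi\rangle\big)ds=0,\qquad\gamma\int\langle F_t^{\phi+\phi'},G_{t'}\rangle\,ds=\kappa\,\phi(\gamma d)\operatorname{sinc}(d/\ell).$$
These identities also hold with $t$ and $t'$ interchanged or equal. Therefore
$$Q=\kappa(q_t+q_{t'})\big(1-\phi(\gamma d)\operatorname{sinc}(d/\ell)\big)+o(\kappa\Delta^2)\ge\frac{\vartheta^2}8\kappa\Delta^2\tag{4.7}$$
for large $N$, because $1-\max\{0,\operatorname{sinc}(d/\ell)\}\ge\Delta^2/7$.

The same computation applies with values at $t$ in place of increments, and with $\Delta=1$. It gives $Q=\kappa(q_t+o(1))$. By (4.3), the other two terms of (4.4) are then $\prec r^2\kappa+\theta^2$, which is $o(\kappa)$ by a power of $N$. Thus
$$\beta_t=\kappa(q_t+o(1)).\tag{4.8}$$
Since $\langle M_t,X_t\rangle=0$, we get
$$\langle M_t,X_t-X_*\rangle=\beta_t\rho_*\ge C^{-1}N^{5\delta/2-1}.$$
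This proves (c).

*Step 4: monotonicity.* The left side of (b) is $\langle[m],[\xi]\rangle-[\beta][\rho]$. By (4.4) and (4.7), it suffices to show that
$$|\langle[U],[b^1]\rangle|+|[\beta][\rho]|\prec r\kappa\Delta^2.\tag{4.9}$$
For $d\ge\ell$, both terms are $\prec r^2\kappa$ by (4.3) and (4.8).

Let $d<\ell$. We have $\|[U]\|\prec\gamma r\Delta$. By (4.5) and Lemma 2.3, we also have $|\langle[U],\mathbf1\rangle|\prec\gamma c\ell^{1/2}\Delta$. Since
$$[b^1]=-\int_t^{t'}(\gamma+i\omega)b^1+\theta\mathbf1\int_t^{t'}(\sigma\rho-\chi),$$
it follows that
$$|\langle[U],[b^1]\rangle|\prec r^2\kappa\Delta^2+\gamma\ell^{3/2}\kappa\Delta^2\prec r\kappa\Delta^2.$$

In the same way, $|\langle a^\phi,\mathbf1\rangle|\prec c\ell^{1/2}\le\theta W^{1/2}$ throughout $[0,T]$. Thus (4.1) and (4.3) give $|\dot\rho|\prec\gamma r^2+\theta^2W^{1/2}\prec\theta^2W^{1/2}$. Hence
$$|[\beta][\rho]|\prec\gamma r^2\Delta\cdot\theta^2W^{1/2}\ell\Delta=r^2\kappa\Delta^2.$$
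This proves (4.9), and with it (b). □

We now place infinitely many of these trajectories in one admissible problem. The surplus in (c) is used to drive a common coordinate to infinity.

**Theorem 4.2.** *Let $0<\vartheta\le1$ and $1/2<\alpha<5/8$. For almost every sequence of signs there is an admissible problem in a separable, infinite-dimensional Hilbert space such that, with the indices (1.4), $\|x^n\|\to\infty$ and $\|z^n\|\to\infty$ for every starting point.*

*Proof.* Put $\delta=(5/8-\alpha)/5$. Fix a sequence of signs for which Lemma 4.1 holds and $\sum\lambda_n=\infty$. Choose large powers of two $N_j$ such that $Y_j:=N_j^\delta$ satisfies $Y_{j+1}\ge N_j$. The objects belonging to $N=N_j$ carry the index $j$, and their space is denoted by $H_j$.

Let
$$H=\mathbb Re_0\oplus H_1\oplus H_2\oplus\cdots,$$
where $e_0$ is a unit vector, and write $x_j$ for the component of $x$ in $H_j$. Put $v_j=\Lambda_jL_jX_*^j$. By (a), $\|v_j\|\le N_j^{-\delta}/2$, so $v=\sum v_j$ belongs to $H$.

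*Step 1: a bounded monotone operator.* Let $t_j^-$ and $t_j^+$ be the first and last cell endpoints in $[W_j,T_j-W_j]$. Then $N_j/4\le t_j^+-t_j^-\le N_j$. Put $c_j=Y_j/(t_j^+-t_j^-)$. At the step endpoints $t\in[t_j^-,t_j^+]$, define
$$\tilde x_t^j=\big(Y_j+c_j(t-t_j^-)\big)e_0+X_t^j-X_*^j,$$
$$\tilde m_t^j=\Lambda_j(M_t^j-c_je_0)-\sigma_j(t)(v-v_j).$$
The $e_0$-coordinate of $\tilde x_t^j$ increases from $Y_j$ to $2Y_j$.

These pairs, together with $(0,0)$, form a monotone set. For two pairs with the same $j$, this is (b). For a pair and the origin, (c) gives
$$\langle\tilde m_t^j,\tilde x_t^j\rangle\ge\Lambda_j(8N_j^{2\delta-1}-2c_jY_j)\ge0.$$
For $i<j$, it follows that
$$\langle\tilde m_s^i-\tilde m_t^j,\tilde x_s^i-\tilde x_t^j\rangle\ge-\langle\tilde m_s^i,\tilde x_t^j\rangle-\langle\tilde m_t^j,\tilde x_s^i\rangle\ge\Lambda_ic_iY_j-\|v_i\|-\|v_j\|\ge0.$$

By (a), the vectors $\tilde m_t^j$ form a bounded set, and their $e_0$-coordinates are negative. Lemma 2.2(i) provides a maximal monotone extension $\mathcal C$ with domain $H$, all of whose values have nonpositive $e_0$-coordinate.

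*Step 2: the problem.* Put $|x|_1=\sum_{j\ge1}\|x_j\|$ and $\nu(x)=\sum_{j\ge1}\|x_j\|/N_j$. Define
$$\Phi(x)=\frac{\nu(x)^2}{2-|x|_1}\quad\text{if }|x|_1<2,\qquad\Phi(x)=+\infty\quad\text{otherwise}.$$
This function is convex, independent of the $e_0$-coordinate, and nondecreasing in each $\|x_j\|$. It is lower semicontinuous, because $\{\Phi\le a\}=\{\nu(x)^2+a|x|_1\le2a\}$ for $a>0$. Also $0\in\partial\Phi(0)$. We need two further properties.

First, points of $\operatorname{dom}\partial\Phi$ have finitely many nonzero components. Indeed, let $p\in\partial\Phi(x)$ and $x_j\ne0$. Differentiating in the direction $-x_j$ gives $\|p_j\|\ge\nu(x)^2/4>0$. This can hold for only finitely many $j$.

Second, $\partial\Phi(\tilde x_t^j)$ contains a vector of norm at most $3N_j^{-2}$. Indeed, $\Phi$ dominates the convex function $N_j^{-2}\|x_j\|^2/(2-\|x_j\|)$ on its domain and agrees with it at $\tilde x_t^j$, where $\|x_j\|\le1$.

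For $a\in\{-1,0,1\}$, the operator $0\oplus\bigoplus_j\Lambda_j(K_j+aL_j)$ is skew-adjoint on its natural domain, and hence maximal monotone. Its resolvents do not increase any $\|x_j\|$, so they do not increase $\Phi$. By Lemma 2.2(ii) and (iii),
$$\mathcal A_a=\Big(0\oplus\bigoplus_j\Lambda_j(K_j+aL_j)\Big)+\partial\Phi+\mathcal C+av$$
is maximal monotone. By the first property of $\Phi$, its domain is $\operatorname{dom}\partial\Phi$ for all three values of $a$.

Set $A=\mathcal A_1$ and $B=\mathcal A_{-1}$. The values of $\partial\Phi$ and $\mathcal C$ are convex sets, so $A+B=2\mathcal A_0$. Since $0\in\mathcal A_00$, the problem is admissible.

*Step 3: divergence.* Consider a step $(t,t']\subset[t_j^-,t_j^+]$. Its resolvent has index $(t'-t)/\Lambda_j$. By the definitions of $v_j$ and $\tilde m_{t'}^j$,
$$\Lambda_j\big(K_jX_{t'}^j+\sigma_j(t')L_jX_{t'}^j+M_{t'}^j-c_je_0\big)+\partial\Phi(\tilde x_{t'}^j)\subset\mathcal A_{\sigma_j(t')}\tilde x_{t'}^j.$$
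By (d) and the second property of $\Phi$, this resolvent maps $\tilde x_t^j$ to within $2/N_j$ of $\tilde x_{t'}^j$. There are at most $2N_j$ steps.

Take any starting point, and let $n_j^-$ and $n_j^+$ be the iterations ending at $t_j^-$ and $t_j^+$. Since resolvents are nonexpansive,
$$\|x^{n_j^+}-\tilde x_{t_j^+}^j\|\le\|x^{n_j^-}-\tilde x_{t_j^-}^j\|+4.$$
We have $\|\tilde x_{t_j^+}^j\|\ge2Y_j$ and $\|\tilde x_{t_j^-}^j\|\le Y_j+1$. Therefore
$$\|x^{n_j^+}\|+\|x^{n_j^-}\|\ge Y_j-5,$$
and $\{x^n\}$ is unbounded.

For $n\ge1$ we have $|x^n|_1<2$, so it is the $e_0$-coordinate that is unbounded. This coordinate is nondecreasing, because every value of $A$ and $B$ has nonpositive $e_0$-coordinate. Hence $\langle x^n,e_0\rangle\to+\infty$. Since $\sum\lambda_n=\infty$, also $\langle z^n,e_0\rangle\to+\infty$. □
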